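# Adversarial Robustness Guarantees for Gaussian Process Classification in Time Nearly Linear in the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing, up to an error $\epsilon$, the extreme class probabilities of a Gaussian Process Classification (GPC) model over a compact set $T\subseteq\mathbb R^d$. Branch and bound is known to do this in finitely many iterations, but we show that with the existing bounds it can require $\Omega(\epsilon^{-d/2})$ regions. For kernels given in closed form, we give a deterministic algorithm that returns the same guarantees at a cost polynomial in $\log(1/\epsilon)$. With the probit likelihood it takes $(\log(1/\epsilon))^{1+o(1)}$ bit operations for every fixed model size, which is nearly the time needed to write down the answer. With any other monotone likelihood the exponent is still an absolute constant. The extrema may be degenerate and need not be isolated.

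## 1 INTRODUCTION

To rule out adversarial examples for a classifier, one has to control its output on a whole neighbourhood of a test point. For GPC models, Blaas et al. (2020) cast this as the computation of the smallest and largest class probability over a compact set. Their main theorem states that their bounds become $\epsilon$-tight on sufficiently small regions, so that branch and bound stops after finitely many iterations. It gives no rate in $\epsilon$. The rate matters because a point can be certified only once $\epsilon$ is below its worst-case margin, which tends to zero as the perturbation radius approaches its critical value.

In this work we replace finite termination by a running time that is polynomial in the number of correct digits, with an exponent that depends on neither the input dimension nor the size of the dataset. Instead of subdividing the input space, we remove the transcendental operations of the model one at a time. For the probit likelihood, each removal costs a factor of order $\log\log(1/\epsilon)$.

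The contributions are as follows:

- We show that certificates built from separate enclosures of the latent mean and variance can require $\Omega(\epsilon^{-d/2})$ boxes.
- We compute $\epsilon$-exact bounds for binary GPCs in time nearly linear in $\log(1/\epsilon)$ for the probit likelihood, and in a fixed power of $\log(1/\epsilon)$ for every monotone likelihood.
- We obtain a polylogarithmic bound for multiclass models with arbitrary likelihoods.

**Related Work** Patanè et al. (2022, Theorem 14) extend the convergence theorem of Blaas et al. (2020) within a framework that covers more kernels and regression, and again prove finite termination. Smith et al. (2019) and Tang et al. (2026) bound or optimise the latent mean alone. For Gaussian kernel density estimates, Lee et al. (2019) truncate the Taylor series of the kernel and solve the resulting polynomial inequalities. The degree then grows with the precision, so this route leads to $(\log(1/\epsilon))^{O(d)}$. Methods with very mild dependence on $\epsilon$ are known for semialgebraic problems (Renegar, 1992b) and for $d$-variate sums of $d+2$ real monomials (Pébay et al., 2011). Neither class contains the standard GPC models.

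Our recursion follows the Rolle argument of Khovanskii (1991). Bates and Sottile (2011), following an observation of Sturmfels, turned this argument into a continuation algorithm for generic systems and bounded the number of curves it traces. What we add is a bound on bit complexity without genericity assumptions, and a search that avoids tracing curves. The combination of bisection on a logarithmic scale with Newton's method goes back at least to Ye (1994). For general likelihoods we use the idea that logarithmically many analytic charts cover a tame curve (Yomdin, 2008; Cluckers et al., 2019). Our lower bound is an instance of the cluster effect (Du and Kearfott, 1994).

## 2 GAUSSIAN PROCESS CLASSIFIERS IN CLOSED FORM

As in Blaas et al. (2020), the latent posterior is a Gaussian approximation, such as Laplace or Expectation Propagation. With $n$ training or inducing points, its mean and variance are
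$$\mu(x)=\mathbf r(x)^\top\alpha,\qquad \Sigma(x)=\Sigma_p(x)-\mathbf r(x)^\top S\,\mathbf r(x),\tag{1}$$
where $\mathbf r(x)$ is the vector of kernel values and $\Sigma_p$ is the prior variance. For a likelihood $\sigma:\mathbb R\to[0,1]$, the class probability is
$$\pi(x)=\Psi\big(\mu(x),\sqrt{\Sigma(x)}\big),\qquad \Psi(\mu,L)=\mathbb E\,\sigma(\mu+L\zeta),\quad \zeta\sim\mathcal N(0,1).$$
For the probit likelihood $\sigma=\Phi$, this equals $\Phi(\mu/\sqrt{1+\Sigma})$.

**Definition 1 (Closed Form).** A map on $\mathbb R^d$ has a *closed form of size $s$* if it is computed by a circuit with $s$ gates. Each gate is an input, a rational constant, a sum, a product, or one of
$$\sqrt{|a|},\qquad \frac1{1+a^2},\qquad e^{-a^2},\qquad \log(1+a^2),\qquad \arctan a,\qquad \tan a .$$
The argument of a tangent must always lie in $[-1,1]$. The last four gates are called *transcendental*.

These gates also give $|a|$, $\min$, $\max$ and $e^{-|a|}$. They express the squared-exponential, rational quadratic, half-integer Matérn and polynomial kernels, their sums and products, and non-Lipschitz kernels such as $\exp(-|x-x'|^{1/2})$. On a bounded domain, periodic and spectral mixture kernels follow from the double-angle formula, with a number of gates logarithmic in the number of periods.

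## 3 ADVERSARIAL ROBUSTNESS AT HIGH PRECISION

Let $\pi_{\min}(T)=\min_{x\in T}\pi(x)$. We seek rational numbers satisfying
$$\pi^L_{\min}(T)\le\pi_{\min}(T)\le\pi^U_{\min}(T)\le\pi^L_{\min}(T)+\epsilon,\tag{2}$$
together with a point of $T$ at which $\pi\le\pi^U_{\min}(T)$. The maximum reduces to the minimum on replacing $\mu$ by $-\mu$ and $\sigma(f)$ by $1-\sigma(-f)$.

**Definition 2 (Instance).** An *instance of size $s$* is a closed form of size $s$ for $w\mapsto(\xi(w),\mu(\xi(w)),\Sigma(\xi(w)))$, where $T=\xi(\mathbb R^d)=\xi([-1,1]^d)$.

For example, $\xi(w)=x^*+2\gamma w/(1+\|w\|_p^2)$ gives the $L_p$-ball of radius $\gamma$ around $x^*$ for $p\in\{1,2,\infty\}$. The same formula in each coordinate gives any box. With the squared-exponential kernel, $s=O(n^2+nd)$ and there are $n$ transcendental gates.

The lower bound that Blaas et al. (2020) assign to a region $R$ is valid for every mean and every variance in their respective ranges over $R$. When their algorithm stops, its regions therefore cover $T$ and satisfy
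$$\Psi\big(\mu(x),\sqrt{\Sigma(x')}\big)\ge\pi_{\min}(T)-\epsilon\qquad\text{for all }x,x'\in R.\tag{3}$$
This limits the rate of convergence, however the latent space is discretised.

**Proposition 1.** *For every $d$, there are a box $T$ and a probit model of the form (1), with squared-exponential kernel and $n=2$, such that every cover of $T$ by axis-parallel boxes satisfying (3) has $\Omega(\epsilon^{-d/2})$ members as $\epsilon\to0$.*

## 4 HIGH-PRECISION BOUNDS FOR BINARY CLASSIFICATION

In this section we describe the algorithm and state the main theorem. All proofs are in the Supplementary Material.

**Outline of Approach** We write the gates as equations and move these into a penalty. A proximal term, centred at one of a fixed list of points, makes the minimiser a well-conditioned solution of a square system. We then list all such solutions and keep the best one. Here "well-conditioned" is a weak requirement, since the condition number may be a large power of $1/\epsilon$.

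**Computation of Bounds** Call a function on $\mathbb R^N$ *basic* if it is a polynomial $Q$, or has the form $Q(z)-g(z_i)$ with $g(a)=\log(1+a^2)$ or $g(a)=\arctan a$. Its degree and coefficients are those of $Q$. A map is basic if its components are, and its *order* is the number of non-polynomial components. A zero $z$ of $F:\mathbb R^N\to\mathbb R^N$ is *$K$-regular* if $|z|\le K$ and $|\det F'(z)|\ge1/K$.

In the next three propositions $N,D,m\ge2$ and $K=2^m$. Degrees are at most $D$, and all coefficients and constants are rationals of at most $m$ bits.

**Proposition 2.** *Let $F:\mathbb R^N\to\mathbb R^N$ be basic of order $k$. In $D^{\mathrm{poly}(N)}m(\log m)^{k+O(1)}$ bit operations, one can approximate to within $1/K$ a list of distinct nonsingular zeros of $F$ that includes every $K$-regular zero.*

Nothing is assumed about the other zeros of $F$. This allows us to pass to arbitrary minimisation problems.

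**Proposition 3.** *Let $u$ have a closed form of size $s$ with $k$ transcendental gates, let $u(\mathbb R^d)=u([-1,1]^d)$, and let $P$ be a polynomial. In $D^{\mathrm{poly}(s)}m(\log m)^{k+O(1)}$ bit operations, one can find a rational $w$ with $P(u(w))\le\min P\circ u+1/K$, and compute $P(u(w))$ to within $1/K$.*

This suffices for the probit likelihood. In general $\Psi$ has no known closed form, but monotonicity allows us to search for its minimum along a few curves, which we approximate explicitly.

**Proposition 4.** *Let $G:\mathbb R^N\to\mathbb R^{N-1}$ be basic, let $\Gamma=G^{-1}(0)$, and let $t$ be one of the coordinates. In $C(N,D)\,m^{O(1)}$ bit operations, one can compute polynomially parametrised arcs such that:*

1. *every point of every arc is within $1/K$ of $\Gamma$;*
2. *every $z\in\Gamma$ with $|z|\le K$ and $|\det(G,t)'(z)|\ge1/K$ is within $1/K$ of an arc.*

**Recursive Algorithm** Algorithm 1 summarises the procedure behind Proposition 2. Every recursive call is made on a system of smaller order.

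> **Algorithm 1** Solve$(F)$
>
> 1. If $F$ is polynomial, obtain candidates by quantifier elimination and go to line 6.
> 2. Write $F=(G,h)$ with $h$ non-polynomial. Run lines 3–5 for each coordinate $t$ and each pair of levels from a fixed list.
> 3. Call Solve to find where two auxiliary rational functions cross these levels on $\{G=0\}$, and cut the $t$-axis there.
> 4. On each piece, locate the zeros of $h$ by bisection and Newton steps. Each step calls Solve on slices $(G,t-\hat t)$.
> 5. Call Solve on the slices at the cuts and at the located values, and collect the results as candidates.
> 6. Discard duplicates and candidates that fail a local existence test.

**Theorem 1.** *Consider an instance of size $s$ with $k$ transcendental gates and constants of at most $b$ bits. Let $0<\epsilon<1$ and $m=b+\lceil\log_2(4/\epsilon)\rceil$. A deterministic algorithm returns bounds satisfying (2), and a rational $w$ with $\pi(\xi(w))\le\pi^U_{\min}(T)$, at the following cost.*

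*(a) For the probit likelihood, it uses $2^{\mathrm{poly}(s)}\,m\,(\log m)^{k+O(1)}$ bit operations.*

*(b) Let $\sigma$ be any non-decreasing likelihood, and let an integer $H\ge2$ be given with $|\mu|\le H$ and $H^{-2}\le\Sigma\le H^2$ on $T$. The algorithm uses $O_H(m^2)$ evaluations of $\Psi$ to $O_H(m)$ bits, and $C(s,H)\,m^{O(1)}$ bit operations.*

*Each $O(1)$ is an absolute constant.*

For the logistic likelihood, the integrand defining $\Psi$ is analytic in a strip and has Gaussian decay. The trapezoidal rule therefore performs the evaluations in (b) within the same time bound.

**Computational Complexity** For fixed $s$, the cost in (a) is $m^{1+o(1)}$, and the exponent 1 is needed just to write $m$ digits. Weights, length-scales and the radius of $T$ enter only through $s$ and $b$. For a fixed instance, the algorithm solves $O((\log\log(1/\epsilon))^k)$ polynomial systems of bounded degree, compared with the $\Omega(\epsilon^{-d/2})$ regions of Proposition 1. Doubling $m$ repeatedly makes it anytime.

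The theorem has two limitations. First, it uses the formula for the kernel rather than Lipschitz continuity. Some such structure is necessary, as minimising a black-box Lipschitz function takes $\Omega(\epsilon^{-d})$ evaluations. Second, the prefactors are very large, and we do not bound $C(s,H)$ explicitly. The prefactor in (a) cannot be replaced so as to give a polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$, because with a quadratic kernel $\mu$ can be any quadratic function on a box. The result concerns the dependence on precision, and we make no claim of a practical speed-up.

## 5 MULTICLASS CLASSIFICATION

With several classes, $\mu$ is a vector and $\Sigma$ is a matrix. The probability of class $j$ is $\pi^j=\Psi^j(\mu,L)=\mathbb E\,\sigma^j(\mu+L\zeta)$, where $L$ is the Cholesky factor of $\Sigma$ and $\zeta$ is a standard Gaussian vector. We take $s$ to be at least the number of classes, and $m$ as in Theorem 1.

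**Proposition 5.** *Let the $\sigma^j$ be measurable with values in $[0,1]$. Suppose that $\|\mu\|_\infty\le H$ and $H^{-2}I\preceq\Sigma\preceq H^2I$ on $T$. Then the extrema over $T$ of each $\pi^j$, and of each margin $\pi^j-\pi^{j'}$, can be enclosed to within $\epsilon$ using $O_{s,H}(m^{\mathrm{poly}(s)})$ bit operations and evaluations of the $\Psi^j$.*

The cost remains polylogarithmic in $1/\epsilon$, although the exponent now depends on the size of the model.

## 6 CONCLUSION

For binary GPCs with closed-form kernels, the range of the class probability can be certified in time polynomial in the number of requested digits, with an exponent independent of the model. For the probit likelihood this exponent is $1+o(1)$. Whether multiclass models also admit an absolute exponent remains open.

# Supplementary Material

Section A collects conventions and cited results. Section B proves Propositions 1–4 and Theorem 1, and Section C proves Proposition 5.

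## A CONVENTIONS AND TOOLS

Throughout, $K=2^m$. The letter $c$ denotes a positive integer, computable from $N$ and $D$ and at most $D^{\mathrm{poly}(N)}$, which may grow from one occurrence to the next. For circuits, $N=O(s)$. When a parameter is set to $K^{\pm c}$, its exponent is chosen after those of the earlier parameters. The letter $C$ denotes a constant, independent of $m$, that the algorithms do not need to know.

**(F1)** Consider a subset of $\mathbb R^N$ defined by $O(N)$ equations and non-strict inequalities, each polynomial of degree $(DN)^{O(1)}$ in the functions $z_i$, $(1+z_i^2)^{-1}$, $\log(1+z_i^2)$ and $\arctan z_i$. It has at most $c$ connected components, whatever the real coefficients. This is Khovanskii's bound for Pfaffian varieties (Khovanskii, 1991; Gabrielov and Vorobjov, 2004), applied after adding squared slack variables.

**(F2)** Let $Z\subset\mathbb R^N$ be compact. Suppose that every axis-parallel line meets $Z$, and each coordinate projection of $Z$, in at most $\chi$ intervals. Then $|Z\cap\mathbb Z^N|\le\operatorname{vol}Z+\sum_{j<N}\chi^{N-j}V_j$, where $V_j$ is the total volume of the $j$-dimensional coordinate projections and $V_0=1$ (Davenport, 1951).

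**(F3)** Consider an existential formula in $N$ variables, one of them free, with $O(N)$ polynomials of degree $O(ND)$ and $cm$-bit coefficients. In $cm(\log m)^{O(1)}$ bit operations, it can be converted into a quantifier-free formula with at most $c$ polynomials, of degree at most $c$ and with $cm$-bit coefficients (Renegar, 1992a). The same time suffices to approximate their real roots to $cm$ bits (Sagraloff and Mehlhorn, 2016), and to evaluate the gates of Definition 1 to $cm$ bits (Brent and Zimmermann, 2010). Univariate polynomial inequalities can be solved in time polynomial in their degree and bit length (Basu et al., 2006).

**(F4)** The domain of a globally subanalytic function $\varphi(\omega,t)$, with $t\in\mathbb R$, splits into finitely many cells with the following property. On each cell whose $t$-fibres are open intervals,
$$\varphi=a_0(\omega)\,|t-\tau(\omega)|^{q_0}\;U\big(a_1(\omega)|t-\tau(\omega)|^{q_1},\dots,a_l(\omega)|t-\tau(\omega)|^{q_l}\big).$$
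Here $t\ne\tau(\omega)$, the $q_i$ are rational, the argument of $U$ has bounded range, and $U$ is analytic and non-vanishing on a neighbourhood of the closure of that range (Lion and Rolin, 1997).

**Lemma 1.** *Let $F:\mathbb R^N\to\mathbb R^N$ be basic with real coefficients bounded by $K$, and let $\Lambda\ge K^c$. Suppose that $|z|\le K$, $|\det F'(z)|\ge1/K$ and $|F(z)|\le\Lambda^{-2}$. Then $F$ has exactly one zero within $1/\Lambda$ of $z$. This zero is nonsingular and lies within $\Lambda|F(z)|$ of $z$.*

*Proof.* By Cramer's rule, some $K_1=K^c$ bounds $\|F'(z)^{-1}\|$, as well as the Lipschitz constant of $F'$ on the unit ball around $z$. For $\Lambda\ge2K_1^2$, the map $x\mapsto x-F'(z)^{-1}F(x)$ has derivative of norm at most $1/2$ on the ball of radius $1/\Lambda$. It moves the centre by at most $K_1|F(z)|\le1/(2\Lambda)$. The claims follow from the contraction principle. ∎

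## B PROOFS FOR BINARY CLASSIFICATION

### B.1 Proof of Proposition 1

Let $e=(1,\dots,1)/\sqrt d$, $r_0(x)=\exp(-|x|^2/2)$ and $r_1(x)=r_0(x-e)$. Take $\mu=-r_0-r_1$ and $\Sigma=1-r_0^2/2$. Since $\pi<1/2$ and $\pi\to1/2$ at infinity, $\pi$ has a global minimiser $x_0$. Let $T$ contain $x_0$ in its interior.

The function $\pi$ is strictly decreasing in $r_0$ and in $r_1$, so $x_0\in\mathbb Re$. If $\nabla\mu(x_0)=0$, then $\nabla\pi(x_0)=0$ forces $\nabla\Sigma(x_0)=0$, and hence $x_0=0$. But $\nabla\mu(0)\neq0$. Thus $\nabla\mu(x_0)$ is a nonzero multiple of $e$.

On the cube $Z$ of side $\sqrt\epsilon$ centred at $x_0$, we have $\pi\le\pi_{\min}(T)+O(\epsilon)$. For $x,x'\in R\cap Z$ with $\mu(x)\le\mu(x')$, condition (3) gives
$$\pi_{\min}(T)-\epsilon\le\pi(x')-a\,(\mu(x')-\mu(x)),$$
where $a>0$ is a local lower bound on $\partial\Psi/\partial\mu$. So $\mu$ varies by $O(\epsilon)$ on the box $R\cap Z$. No partial derivative of $\mu$ vanishes near $x_0$, so every side of this box has length $O(\epsilon)$. Comparing volumes completes the proof. ∎

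### B.2 Two Lemmas on Curves

Let $G:\mathbb R^N\to\mathbb R^{N-1}$ be basic, let $\Gamma=G^{-1}(0)$, and let $t$ be a coordinate. Let $W\ge1$ be the product of the factors $1+z_i^2$, one for each term $g(z_i)$ in $G$. For a function $q$, define
$$Vq=W\det(G,q)',\qquad \Delta=Vt,\qquad \partial q=Vq/\Delta .$$
Then $V$ is a polynomial vector field of degree $O(ND)$. Each component of the 1-manifold $\Gamma\cap\{\Delta\ne0\}$ is a graph over a $t$-interval, and $\partial$ is differentiation along it with respect to $t$.

Given a polynomial $J$ of degree $O(ND)$ with $cm$-bit coefficients, put
$$B=\frac{(\Delta J)^2}{(1+|z|^2)^{1+\deg(\Delta J)}}.$$
This function is globally $K^c$-Lipschitz and is at most $K^c/(1+|z|^2)$. The points that we need to find, called *targets*, will satisfy $|z|\le K$ and $|\Delta|,|J|\ge K^{-c}$. Choose $\theta_0=K^{-c}$ so that $B\ge3\theta_0$ at all such points. On the compact set $\Omega=\{B\ge\theta_0/4\}$ we then have
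$$|z|\le\rho:=K^c,\qquad |\Delta|,|J|\ge K^{-c}.$$
In particular, the points of $\Gamma\cap\Omega$ with $t=\hat t$ are $K^c$-regular zeros of the *slice* $(G,t-\hat t)$.

**Lemma 2.** *Let $R=Q_1/Q_2$, where the $Q_i$ are polynomials of degree $O(ND)$ with $cm$-bit coefficients and $|Q_2|\ge K^{-c}$ on $\Omega$. Let $K^{-c}\le\beta\le1$. There is $\eta=K^{-c}\le\beta/2$ such that one of $c$ equally spaced points $\theta\in[\beta,2\beta]$ satisfies*
$$|\partial R|\ge\eta\quad\text{on }\Gamma\cap\Omega\cap\{|R-\theta|\le\eta\}.$$
*The points of $\Gamma\cap\Omega\cap\{R=\theta\}$ are then $K^c$-regular zeros of $(G,Q_1-\theta Q_2)$.*

*Proof.* By (F1), the set $Z=\Gamma\cap\Omega\cap\{|\partial R|\le\eta\}$ has at most $\chi=c$ components, with $\chi$ independent of $\eta$. Each is a graph over an interval of length at most $2\rho$. The $\eta$-neighbourhood of $R(Z)$ is therefore covered by $\chi$ intervals of length $(2\rho+2)\eta$. If this length is less than $\beta/\chi$, one of the points $\beta(1+j/\chi)$, $0\le j\le\chi$, is left uncovered. For the last claim, the Jacobian determinant at such a zero equals $Q_2\,\Delta\,\partial R/W$. ∎

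We call such a $\theta$ a *good level*, and we call the $t$-coordinates of these zeros its *crossings*. A good level $\theta\in[\theta_0,2\theta_0]$ for $B$ has two further properties.

**(i)** Over an open interval without crossings, $\Gamma\cap\{B\ge\theta\}$ consists of at most $c$ disjoint graphs, which we call *branches*. Indeed, its projection to the interval is a proper local diffeomorphism, and hence a trivial covering. The number of sheets is bounded by (F1).

**(ii)** If $z\in\Gamma$ and $t(z)$ is at distance at least $\delta'$ from every crossing, where $\delta'\le1$, then $|B(z)-\theta|\ge\eta\delta'$. Otherwise, follow $\Gamma$ from $z$ in the direction that moves $B$ towards $\theta$. The path stays in the compact set $\Gamma\cap\{|B-\theta|\le\eta\}$, where $|\partial B|\ge\eta$. It therefore reaches a crossing before $t$ has changed by $\delta'$.

Solving a slice gives the points of all branches, but does not tell us which point belongs to which branch. The next lemma shows that this information is not needed.

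**Lemma 3.** *Let $M\ge2$ be a power of two. Let $y_1,\dots,y_p$ be $C^2$ functions on an interval with integer endpoints and length at most $M$, with $2^{-M}\le y_j'\le2^M$ and $|y_j''|\le My_j'$. A query at $\lambda$ returns the pairs $(y_j(\lambda),y_j'(\lambda))$ to within $2^{-10M}$, in an unknown order. Then $O(p^2\log M)$ queries, at points with $O(M)$ fractional bits, produce $p$ numbers such that every zero of every $y_j$ is within $2^{-M}$ of one of them.*

*Proof.* Let $Y_r(\lambda)$ be the $r$-th smallest of the values $y_j(\lambda)$. Then $Y_r(\lambda)-2^{-M}\lambda$ is non-decreasing, and every zero of a $y_j$ is a zero of some $Y_r$. We treat each $r$ separately and assume that $Y_r(\lambda^*)=0$. If $Y_r$ has no zero, we stop after the same number of steps with an arbitrary output.

Sorting the answer to a query approximates $Y_r(\lambda)$. If the result is at most $2^{-3M}$ in absolute value, then $|\lambda-\lambda^*|\le2^{-M}$ and we stop. Otherwise we learn on which side of $\lambda$ the zero lies. Bisection thus gives a bracket of length at most $\ell=1/(8M)$ after $O(\log M)$ queries.

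Now suppose that the bracket has length at most $\ell$, where $2^{-M}<\ell\le1/(8M)$. Query a point $\lambda$ in it and form all $p$ Newton points $\lambda-y_j(\lambda)/y_j'(\lambda)$. For an index $j$ with $y_j(\lambda^*)=0$, Taylor's theorem bounds the error by $\frac12Me^{M\ell}\ell^2\le M\ell^2$. Including query and rounding errors, the computed point is within $2M\ell^2$ of $\lambda^*$.

Query those points of the bracket that lie at distance $2M\ell^2$ from a computed point. This gives a bracket of length at most $4M\ell^2$. The quantity $4M\ell\le1/2$ is squared in each round, so $O(\log M)$ rounds of at most $2p+1$ queries suffice. ∎

### B.3 Proof of Proposition 2

*Removing false candidates.* Take $\Lambda=K^c\ge8K$ as in Lemma 1 with $4K$ in place of $K$, and large enough to be a Lipschitz constant of $F$ and $\det F'$ on $\{|z|\le4K\}$. It is enough to find $c$ candidates such that each $K$-regular zero is within $\Lambda^{-5}$ of one of them.

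Indeed, such a candidate satisfies $|z|\le2K$, $|\det F'|\ge1/(2K)$ and $|F|\le\Lambda^{-4}$. A numerical test can accept all of these, while accepting only points with $|z|\le4K$, $|\det F'|\ge1/(4K)$ and $|F|\le\Lambda^{-3}$. By Lemma 1, each accepted point is within $\Lambda^{-2}$ of a nonsingular zero. Two accepted points are at most $2\Lambda^{-2}$ apart if their zeros agree, and at least $\Lambda^{-1}-\Lambda^{-2}$ apart otherwise. Duplicates can therefore be removed.

*Order zero.* The $i$-th coordinates of the nonsingular zeros form a finite set defined by an existential formula. Apply (F3). Since the set is finite, each of its elements is a root of one of the nonzero polynomials produced. Approximate these roots and take all combinations over $i$.

*Positive order.* Write $F=(G,h)$ with $h=Q-g(z_i)$, and let $z^*$ be a $K$-regular zero. Expanding $\det F'(z^*)$ along its last row shows that $|\Delta(z^*)|\ge K^{-c}$ for some coordinate $t$. Use Section B.2 with the polynomial $J=(1+z_i^2)Vh$, so that $z^*$ is a target. On $\Omega$ we have $K^{-c}\le|\partial h|\le K^c$.

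The function $R=\partial(\partial^2h/\partial h)$ is rational, and its denominator is a product of bounded powers of $\Delta$, $J$ and $1+z_i^2$. Lemma 2 therefore gives good levels $\theta\in[\theta_0,2\theta_0]$ for $B$ and $\theta'\in[\rho^{-2}/2,\rho^{-2}]$ for $R$. The algorithm tries all $c$ choices of $(t,\theta,\theta')$, and cuts each run off at the time and output bounds that hold for a correct choice. Incorrect choices only add candidates, so we analyse a correct one.

Fix $\delta=K^{-c}$, as small as the final step below requires. Two recursive calls approximate the crossings of both levels to within $\delta$. Clip these numbers to $[-\rho,\rho]$, add $\pm\rho$, and call the results *cuts*. For consecutive cuts $a_0<b_0$ with $b_0-a_0\ge4\delta$, put $a=a_0+\delta$ and $b=b_0-\delta$. Then $(a,b)$ contains no crossing. Either $t(z^*)$ is within $2\delta$ of a cut, or $z^*$ lies on a branch over such an interval with $t(z^*)\in[a+\delta,b-\delta]$.

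Along a branch let $\psi=\log|\partial h|$, so that $\psi''=R$. Since $R-\theta'$ does not vanish, $\psi-\theta't^2/2$ is convex or concave on $(a,b)$. It is also bounded in absolute value by $cm$. Comparing its derivative with the slopes of its chords, and using $\theta'|t|\le1/\rho$, gives
$$|\psi'(t)|\le\frac{cm}{\min(t-a,\,b-t)}.\tag{4}$$

Now substitute
$$t(\lambda)=a+\frac{b-a}{1+e^{-\lambda}},\qquad|\lambda|\le\lceil\log(2\rho/\delta)\rceil .$$
The range of this map contains $[a+\delta,b-\delta]$ and stays at distance at least $K^{-c}$ from $a$ and $b$. Moreover, $K^{-c}\le t'\le\min(t-a,b-t)$ and $|t''|\le t'$. Let $y_j(\lambda)$ be the value of $h\cdot\operatorname{sign}(\partial h)$ on the $j$-th branch. By (4),
$$K^{-c}\le y_j'\le K^c,\qquad |y_j''/y_j'|=|\psi't'+t''/t'|\le cm .$$
Hence Lemma 3 applies with some $M\le cm$, chosen so that also $\rho2^{-M}\le\delta$.

To answer a query, round $t(\lambda)$ to $cm$ bits and solve the corresponding slice recursively to $cm$ bits. This lists each branch point exactly once, possibly along with other points of $\Gamma$. By (ii) and the Lipschitz bound on $B$, we can decide exactly which points have $B>\theta$. We evaluate $h$ and $\partial h$ at those points. Both functions and the branches are $K^c$-Lipschitz there, so the rounding errors are within the tolerance of Lemma 3.

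Together with the cuts, we now have $c$ numbers $\hat t$, one of which is within $2\delta$ of $t(z^*)$. Solve the slice at each of them. By Lemma 1 applied at $z^*$, one of these slices has a $K^c$-regular zero within $K^c\delta$ of $z^*$. The exponent here does not depend on $\delta$, so we may take $\delta$ small enough to obtain the accuracy $\Lambda^{-5}$.

*Cost.* One level of the recursion makes at most $c\log m$ calls, of order $k-1$, degree $O(ND)$ and precision $cm$. Its other work takes $cm(\log m)^{O(1)}$ bit operations. There are $k\le N$ levels, so all degrees stay below $DN^{O(N)}$, and the product of the constants over all levels is $D^{\mathrm{poly}(N)}$. ∎

### B.4 Proof of Proposition 3

**Lemma 4.** *Let $u$ have a closed form of size $s$ with $k$ transcendental gates and $m$-bit constants. One can construct a basic map $f$ of order at most $k$ and degree at most 4, with $O(s)$ components, $cm$-bit coefficients and $N=O(s)$ variables $z=(w,y,\dots)$, and a number $\eta_0=K^{-c}$, such that:*

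1. *every $w\in[-1,1]^d$ extends to a zero $z$ of $f$ with $|z|\le K^c$;*
2. *if $|f(z)|\le\eta_0$, then $w\in[-2,2]^d$ and $|y-u(w)|\le1/K$.*

*Proof.* For $w\in[-3,3]^d$, all gate values are at most $K^c$. Near these values, each gate is $\frac12$-Hölder with constant $K^c$. Induction along the circuit shows that
$$\text{errors of at most }\delta\le K^{-c}\text{ at each gate change the output by at most }K^c\delta^{1/c}.\tag{5}$$

Introduce a variable for each gate, with $y$ denoting the outputs. For each input, add the equation $w_i^2+\bar w_i^2=1$ in a new variable $\bar w_i$. Constants, sums, products, logarithms and arctangents already give basic equations. For a gate with argument $a$ and value $o$, and a new variable $p$, use:

- $o^4=a^2$ and $o=p^2$ for $\sqrt{|a|}$;
- $o(1+a^2)=1$ for $1/(1+a^2)$;
- $a=\arctan o$ for $\tan a$;
- $\bar a^2=\log(1+p^2)$ and $o(1+p^2)=1$ for $e^{-a^2}$, where $\bar a=\min(|a|,A)$ is encoded by $O(1)$ algebraic gates.

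Choose the integer $A$, with $A^2\le cm$, so that $e^{-A^2}$ is negligible in (5). Residuals of at most $\eta_0$ then cause an error of at most $K^c\eta_0^{1/c}+e^{-A^2}$ at each gate. Claim 2 follows from (5) for small enough $\eta_0$. For claim 1, solve the equations gate by gate. The variable $p$ of an exponential gate satisfies $p^2\le e^{A^2}\le K^c$. ∎

By (5) and (F3), $u$ is Hölder continuous on $[-3,3]^d$, with constant $K^c$ and exponent $1/c$. It can be evaluated there to $cm$ bits in $cm(\log m)^{O(1)}$ bit operations.

**Lemma 5.** *Let $E\ge0$ be a polynomial of degree at most $D$ in $z\in\mathbb R^N$ and in $k\le N$ terms $g_j(z_{i_j})$, with real coefficients bounded by $K$. There is a set $\mathcal V\subset[0,1]^N$ of $c$ points, depending only on $N$ and $D$, and for each $v\in\mathcal V$ an explicit square basic system $F_v(z,p)$ of order at most $k$ and degree $O(D+N)$, with the following property. For some $v\in\mathcal V$, every global minimiser of $E(z)+|z-v|^2$ extends to a $K^c$-regular zero of $F_v$.*

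*Proof.* Minimisers exist because $E\ge0$. They satisfy $|z-v|^2\le E(v)$, so $|z|\le K_1=K^c$. They also solve $\Theta(z)=v$, where $\Theta(z)=z+\frac12\nabla E(z)$. Put
$$Z=[0,1]^N\cap\Theta\Big(\big\{|z|\le K_1,\ |\det\Theta'(z)|\le\tfrac12(2K_1)^{-N}\big\}\Big).$$
The area formula gives $\operatorname{vol}Z\le1/2$. The intersection of an axis-parallel line with $Z$, or with a coordinate projection of $Z$, is a continuous image of a set covered by (F1). It therefore consists of at most $\chi=c$ intervals.

Let $l=4N\chi$ and $\mathcal V=\{1/l,2/l,\dots,1\}^N$. Applying (F2) to $lZ$ gives
$$|\mathcal V\cap Z|\le\tfrac12l^N+(l+\chi)^N-l^N\le\big(e^{1/4}-\tfrac12\big)l^N<|\mathcal V|.$$
So some $v\in\mathcal V$ lies outside $Z$.

Let $F_v$ consist of the equations $p_j=g_j(z_{i_j})$ and $W_1(\Theta-v)=0$, where $W_1=\prod_j(1+z_{i_j}^2)$ and $p_j$ replaces $g_j(z_{i_j})$ in $\Theta$. The latter equations are polynomial. At a zero, taking a Schur complement gives $|\det F_v'|=W_1^N|\det\Theta'|\ge|\det\Theta'|$. ∎

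We now prove Proposition 3. Choose $K_0=K^c$ such that $|P|\le K_0-1$ within distance 1 of the range of $u$. Apply Lemma 4 with $cm$ in place of $m$, so that $|f(z)|\le\eta_0$ implies $|P(y)-P(u(w))|\le1/K$. Let $w^*\in[-1,1]^d$ minimise $P\circ u$, and let $z^*=(w^*,y^*,\dots)$ be its extension. Set
$$E(z)=\Lambda_1(P(y)+K_0)^2+\Lambda_2|f(z)|^2,$$
where $\Lambda_1=K^c\ge K(|z^*|+\sqrt N)^2$. For each $v\in\mathcal V$, a minimiser $z$ of $E+|z-v|^2$ does at least as well as $z^*$, so
$$(P(y)+K_0)^2+\frac{\Lambda_2}{\Lambda_1}|f(z)|^2\le(P(y^*)+K_0)^2+\frac1K.\tag{6}$$
For large enough $\Lambda_2=K^c$, this forces $|f(z)|\le\eta_0$. Since $P(y^*)+K_0\ge1$, it also gives $P(y)\le P(y^*)+1/K$. Hence $w\in[-2,2]^d$ and $P(u(w))\le\min P\circ u+3/K$.

Run Proposition 2 on every $F_v$ with precision $cm$. By Lemma 5, one output is within $K^{-c}$ of such a minimiser. Evaluate $P(u(w))$ at all outputs with $w\in[-3,3]^d$, and return the best. By Hölder continuity the error is $O(1/K)$. Increasing $m$ by a constant completes the proof. ∎

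### B.5 Proof of Proposition 4

Use Section B.2 with $J=1$, taking as targets the points in claim 2. Let $\Lambda=K^c$ be valid in Lemma 1 for slices at all points of $\Omega$. Choose $\delta=K^{-c}$ so small that $2\Lambda\delta<\min(1/\Lambda,1/K)$, and that $B$ changes by at most $\theta_0$ over a distance $2\Lambda\delta$.

*Algorithm.* For every candidate level of $B$, use Proposition 2 as in Section B.3 to compute $\delta$-approximations $\hat t$ of the crossings. Cut $[-\rho,\rho]$ at the points $\hat t\pm\delta$. Each resulting interval either has length at most $2\delta$, or has no crossing of the good level in its interior.

To process an interval $I$ with midpoint $t_0$, solve the slice at $t_0$. Keep a set of its zeros that includes all those with $B\ge\theta_0$ and none with $B<\theta_0/2$. If $|I|\le2\delta$, output their $\delta$-approximations as constant arcs.

Otherwise, for each kept zero $z$, approximate the Taylor polynomial of degree $r=cm$ of the local graph of $\Gamma$ through $z$. Call the result $q$, and take its $t$-component to be exactly $t$. We ensure that $|q(t_0)-z|\le\delta$ and $|G(q(t_0))|\le\delta$. Then test whether
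$$B(q(t))\ge\theta_0/4\quad\text{and}\quad\Big|\frac{d}{dt}G(q(t))\Big|\le\frac\delta\rho\qquad\text{for all }t\in I.\tag{7}$$
Since $g'$ is rational, these conditions reduce to univariate polynomial inequalities. If all the arcs pass, output them. Otherwise bisect $I$ and process both halves.

*Correctness.* An arc that passes (7) lies in $\Omega$ and satisfies $|G(q(t))|\le2\delta$. By Lemma 1, the slice at $t$ has exactly one zero within $1/\Lambda$ of $q(t)$, and that zero is within $2\Lambda\delta$. This proves claim 1.

Let $z^*$ be a target lying over a final interval $I$. If $|I|\le2\delta$, Lemma 1 gives a zero over $t_0$ within $\Lambda\delta$ of $z^*$, and this zero is kept. Otherwise, by (i), $z^*$ lies in the closure of a branch over the interior of $I$, and the point of this branch over $t_0$ is kept. The distance between the branch and its arc is continuous, is at most $\delta$ at $t_0$, and never lies in $(2\Lambda\delta,1/\Lambda]$. It is therefore at most $2\Lambda\delta$ throughout $I$. This proves claim 2.

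*Number of intervals.* Let $\Gamma_0=\Gamma\cap\{B\ge\theta_0/2\}$. By (F1), $\Gamma_0$ has at most $c$ components. So does each set $\Gamma_0\cap\{z_i^2=4^j\}$ with $0\le j\le\log_2\rho$. Remove the endpoints of all these components. This leaves at most $cm$ open subarcs, on each of which every $|z_i|$ stays in $[0,1]$ or in a single interval $[2^j,2^{j+1}]$. Taking $j=0$ in the first case, we have
$$\log(1+z_i^2)=\log4^j+\log\big(4^{-j}(1+z_i^2)\big),$$
and the last argument lies in $[1,5]$.

Both $\log|_{[1,5]}$ and $\arctan$ are globally subanalytic. Treat the coefficients, $\theta_0$, the ranges of $t$ and the $|z_i|$, and the numbers $4^{-j}$ and $\log4^j$ as independent parameters. Each subarc is then a connected component of a member of one of finitely many globally subanalytic families, which depend only on $N$ and $D$. By cell decomposition, the subarcs themselves belong to finitely many such families.

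Apply (F4) to the coordinate functions of these families. Let $X$ consist of the $t$-coordinates of the removed endpoints, together with the endpoints of the cell fibres and the centres $\tau(\omega)$ for all the subarcs. Then $|X|\le Cm$.

Let $t_0\notin X$. Moving $t$ in the complex disc of radius $\kappa\operatorname{dist}(t_0,X)$ around $t_0$ multiplies each power in (F4) by $1+O(\kappa)$. So, for some $\kappa\in(0,1)$ depending only on $N$ and $D$, the local graph through any point of $\Gamma_0$ over $t_0$ extends holomorphically to this disc and is bounded there by $C\rho$. It remains in $\Gamma_0$ on the real diameter.

By Cauchy's estimates, there is $\kappa'>0$, depending only on $N$ and $D$, with the following property. If $2\delta<|I|\le\kappa'\operatorname{dist}(t_0,X)$, then the Taylor remainder and its derivative are at most $\rho2^{-r}/\delta$ on $I$. The constant $C$ is absorbed into $\kappa'$. Since $G$ vanishes along the graph, an explicit choice $r=cm$ makes (7) hold on such an interval.

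An interval is therefore bisected only if $\operatorname{dist}(t_0,X)<|I|/\kappa'$. This happens to at most $Cm$ intervals at each of at most $cm$ depths, so $Cm^2$ intervals are processed in total.

*Cost per interval.* The local graph solves the rational differential equation $dz/dt=\partial z$. For a rational initial value, power series arithmetic gives its first $r$ Taylor coefficients exactly, in time $C$ times a fixed polynomial in $r$ and the bit length. By Cauchy's existence theorem, the solution is holomorphic in $t$ and in the initial value, and bounded by $K^c$, on a polydisc of radius $K^{-c}$. Its $j$-th coefficient is thus $K^{c(j+1)}$-Lipschitz in the initial value.

Consequently, an initial value accurate to $cmr$ bits gives the Taylor polynomial and its derivative to within $K^{-c}$ on $[-\rho,\rho]$. Proposition 2 supplies this value. As $(\log m)^k\le Cm$, the total cost is $Cm^{O(1)}$. ∎

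### B.6 Proof of Theorem 1

**(a)** The score $u=(\mu/\sqrt{1+\Sigma})\circ\xi$ has a closed form with $s+O(1)$ gates, of which $k$ are transcendental. Apply Proposition 3 with $P(y)=y$. Since $\Phi$ is increasing and 1-Lipschitz, it remains to evaluate $\Phi$ at one rational number $a$ to $m+O(1)$ bits.

If $a^2>4m$, the value 0 or 1 suffices. Otherwise we use the bit-burst method (Brent and Zimmermann, 2010, Section 4.9). Let $a_j$ be $a$ truncated to $2^j$ fractional bits, for $j\le\log_2m+O(1)$. The Maclaurin series for $\Phi(a_0)$ needs $O(m)$ terms. The increment from $a_j$ to $a_{j+1}$ is
$$\Phi'(a_j)\int_0^{a_{j+1}-a_j}e^{-a_jx-x^2/2}\,dx .$$
The integrand is at most $e^{O(\sqrt m)}$ on the unit disc, so $O(m/2^j)$ terms of its series suffice. These terms obey a three-term recurrence with $O(2^j+\log m)$-bit coefficients. Binary splitting sums each series in $m(\log m)^{O(1)}$ bit operations.

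We obtain both $\pi(\xi(w))$ and $\pi_{\min}(T)$ to within $O(1/K)$. Increasing $m$ by a constant and rounding outwards gives (2).

**(b)** We may assume that $K\ge2H$. Let $\mathcal Q=[-2H,2H]\times[1/(2H),2H]$. The Gaussian density with mean $\mu$ and standard deviation $L$ is holomorphic in $(\mu,L)$ on a complex neighbourhood of $\mathcal Q$, and is dominated there by a single integrable function. So $\Psi$ is holomorphic and bounded on a neighbourhood of $\mathcal Q$, with the neighbourhood and the bound depending only on $H$.

In particular, $\Psi$ is $O_H(1)$-Lipschitz on $\mathcal Q$, and its tensor Chebyshev interpolants converge geometrically (Trefethen, 2013, Theorem 8.2, applied in each variable). From $O_H(m^2)$ evaluations we obtain a polynomial $P$, of degree $O_H(m)$ and with $O_H(m)$-bit coefficients, such that $|P-\Psi|\le1/K$ on $\mathcal Q$.

Apply Lemma 4 to $u=(\mu,\sqrt\Sigma)\circ\xi$, with outputs $y=(y_1,y_2)$. Let $z^*$ extend a minimiser $w^*\in[-1,1]^d$ of $\Psi\circ u$, and put
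$$E_t(z)=\Lambda_1(y_1+2H)^2+\Lambda_2\big(|f(z)|^2+(y_2-t)^2\big).$$
Take $t=y_2^*$. With suitable $\Lambda_1,\Lambda_2=K^c$, the comparison used in (6) shows that every minimiser $z^\circ$ of $E_t+|z-v|^2$ satisfies
$$|f(z^\circ)|\le\eta_0/4,\qquad|y_2^\circ-y_2^*|\le1/K,\qquad y_1^\circ\le y_1^*+1/K .$$
Since $\sigma$ is non-decreasing, $\Psi$ is non-decreasing in its first argument. Hence $P(y^\circ)\le\pi_{\min}(T)+O_H(1/K)$.

The algorithm does not know $y_2^*$, so it treats $t$ as a variable. The system $F_v$ of Lemma 5 then becomes a basic map $G_v(z,p,t)$ with one more variable than equations, and its degree does not depend on $m$. By that lemma, for some $v\in\mathcal V$ the point $z^\circ$ extends to a zero of $G_v$ of norm at most $K^c$ at which $|\det(G_v,t)'|\ge K^{-c}$. Apply Proposition 4 to every $G_v$ with precision $cm$.

Let $\hat f(z,p)$ be the polynomial map obtained from $f$ by writing $p_j$ for $g_j(z_{i_j})$. On each arc, minimise $P(y)$ subject to $|\hat f|\le\eta_0/2$. These are univariate polynomial problems of degree and bit length $Cm^{O(1)}$, so (F3) solves them in $Cm^{O(1)}$ bit operations.

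By claim 2 of Proposition 4, there is a feasible point near $z^\circ$, and its value is at most $\pi_{\min}(T)+O_H(1/K)$. By claim 1, and because $|g_j'|\le1$, we have $|f-\hat f|\le\eta_0/2$ on all arcs. Every feasible point therefore has $|f|\le\eta_0$. Lemma 4 then gives $y\in\mathcal Q$ and $|P(y)-\pi(\xi(w))|=O_H(1/K)$.

Thus the best value found is within $O_H(1/K)$ of $\pi_{\min}(T)$. By Hölder continuity, so is $\pi(\xi(w))$ at a $cm$-bit approximation of the corresponding $w$. Increasing $m$ by $O_H(1)$ and rounding outwards gives (2). ∎

## C PROOF FOR MULTICLASS CLASSIFICATION

We prove Proposition 5. The entries of $L$ are at most $H$ in absolute value, and its diagonal entries are at least $1/H$. Since $1/a=H/(1+|Ha-1|)$ for $a\ge1/H$, the Cholesky algorithm gives a closed form of size $\mathrm{poly}(s)$ for $u=(\mu,L)\circ\xi$.

Let $\mathcal Q$ be the box of pairs $(\mu,L)$ with $L$ lower triangular, all entries at most $2H$ in absolute value, and the diagonal of $L$ at least $1/(2H)$. On a complex neighbourhood of $\mathcal Q$, the real part of $(LL^\top)^{-1}$ is uniformly positive definite. As in Section B.6, each $\Psi^j$ is therefore holomorphic and bounded there, uniformly in $\sigma^j$.

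Tensor Chebyshev interpolation approximates $\pm\Psi^j$, or $\Psi^j-\Psi^{j'}$, to within $1/K$ on $\mathcal Q$. The interpolant $P$ has degree $D=O_{s,H}(m)$ and $O_{s,H}(m)$-bit coefficients, and requires $D^{\mathrm{poly}(s)}$ evaluations. Proposition 3 minimises $P\circ u$ in $O_{s,H}(m^{\mathrm{poly}(s)})$ bit operations. ∎
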